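\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\mut}{\underline{T}^{\mathrm{up}}}
\newcommand{\mdt}{\underline{T}^{\mathrm{dn}}}
\newcommand{\conv}{\operatorname{conv}}
\newenvironment{model}[2]{\par\medskip\hrule\smallskip\noindent\textbf{Model #1}: #2\par\smallskip\hrule\smallskip}{\par\smallskip\hrule\medskip}

\begin{document}
\title{The Number of Integer Variables Needed for Unit Commitment at a Given Accuracy: Single Units and Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unit commitment (UC) models use one, two or three binary variables per unit and period, and are relaxed when even one is too many. We determine how many integer variables a prescribed accuracy requires, among all mixed-integer convex formulations that do not depend on the demand. The error of a formulation is the largest $\ell_1$ distance from a commitment that it accepts to the nearest feasible one. For a single unit with $T$ periods and $M$ on/off schedules, a known argument shows that exactness requires $\lceil\log_2M\rceil$ integer variables. For fixed minimum up and down times, we attain this number with $O(T\log T)$ additional nonzeros and no loss of tightness. The construction applies to the paths of any acyclic network. If an error $\delta T$ is allowed, we prove that the required number per period converges to a Shannon rate-distortion function, and that binary formulations of linear size approach this limit. Large clusters of identical units behave differently. As the cluster grows relative to the minimum up and down times, the least error attainable with $k\le T$ integer variables is $(T-k)/2-o(T)$. For such clusters, simply relaxing all but $k$ commitment variables is therefore asymptotically optimal.
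\end{abstract}

\section*{Nomenclature}
All logarithms have base 2, except $\ln$.

\noindent\textit{Sets and indices:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$u_t,v_t,w_t$}]
\item[$t$] time periods $1,\dots,T$
\item[$\Sch_T$] on/off schedules of one unit, with $M_T=|\Sch_T|$
\item[$\Sch_T^N$] sums of $N$ schedules
\end{IEEEdescription}
\noindent\textit{Parameters:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$u_t,v_t,w_t$}]
\item[$C^{\mathrm{nl}},C^{\mathrm p}$] no-load cost and production cost
\item[$D_t$] demand in period $t$
\item[$N$] number of identical units in a cluster
\item[$\Plow,\Pup$] minimum and maximum output, $0<\Plow\le\Pup$
\item[$\mut,\mdt$] minimum up and down time
\item[$L$] $=\max\{\mut,\mdt\}$
\item[$\Delta,\delta$] total error and error per period
\end{IEEEdescription}
\noindent\textit{Variables:}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$u_t,v_t,w_t$}]
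\item[$u_t,v_t,w_t$] commitment, start-up and shut-down
\item[$p_t$] output
\item[$f,g,y$] auxiliary continuous variables
\item[$z$] the $k$ variables that are required to be integer
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{I}{nteger} variables are the main obstacle to including unit commitment (UC) in large investment and stochastic models. Formulations are even named after their number. There are 3bin models~\cite{garver,ostrowski}, 2bin models~\cite{rajan,yang} and 1bin models~\cite{carrion,tian}, with three, two or one binary variables per unit and period. Elgersma et al.~\cite{elgersma} arrange these models by level of detail and establish their tightness, so that a modeler can choose the most accurate one that is affordable. When one binary variable per unit and period is unaffordable, identical units are clustered~\cite{palmintier,identical} or integrality is dropped~\cite{hua}.

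This leaves a basic question open. Given a budget of integer variables, what is the most accurate model of a unit or a cluster, and can that model also be tight and small? A comparison of existing formulations cannot answer it, since the integer variables of the best model need not be commitments or start-ups at all.

The general theory of formulations gives part of the answer for exact models. A choice among $M$ alternatives can be modeled with $\lceil\log M\rceil$ binary variables~\cite{ibaraki}, also by a formulation with integer vertices~\cite{vn,embedding}. The midpoint lemma of Lubin et al.~\cite{lubin} shows that fewer integer variables cannot represent $M$ distinct 0/1 vectors. However, these formulations list the alternatives, and a unit has exponentially many schedules. Applying them to short time windows keeps the size small, but loses a constant factor in the number of binary variables. Formulations derived from dynamic programming~\cite{martin} are small and tight, but do not economize on integer variables.

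Less is known about approximate models. The lower bounds of Cevallos et al.~\cite{cevallos} rest on the absence of a compact description of the convex hull, so they do not apply to UC schedules, which have one~\cite{rajan}. The main difficulty is that a general integer variable can take infinitely many values, so one cannot simply count its assignments.

The contributions of this paper are the following:
\begin{enumerate}
\item We give the paths of any acyclic network a polynomial-size formulation with integer vertices and the minimum number of integer variables (Theorem~\ref{thm:network}). For a unit with fixed minimum up and down times, at any level of detail of~\cite{elgersma}, the minimum is attained with $O(T\log T)$ additional nonzeros (Theorem~\ref{thm:exact}). If both times are eight periods, the result is a ``0.30bin'' model.
\item We determine the asymptotic number of integer variables per period that a single unit needs for any worst-case $\ell_1$ error in its commitment. It is a rate-distortion function, and it is approached by binary formulations of linear size (Theorem~\ref{thm:rate}). The lower bound is an entropy version of the midpoint lemma that holds for every 0/1 set (Theorem~\ref{thm:info}).
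\item We prove that these savings disappear for clusters that are large relative to the minimum up and down times. There, relaxing a subset of the commitment variables is asymptotically optimal (Theorem~\ref{thm:cluster}). For clusters without ramping limits or start-up and shut-down costs, a corresponding statement holds for the cost on a range of demands (Corollary~\ref{cor:cost}).
\end{enumerate}
The lower bounds allow formulations of any size, with nonlinear convex constraints and unbounded integer variables. They assume that the formulation describes the unit or cluster independently of the demand, as those in~\cite{elgersma} do.

Section~\ref{sec:background} defines the models and their error. Section~\ref{sec:results} presents the formulations and the bounds, first for a single unit and then for clusters. Section~\ref{sec:conclusion} concludes.

\section{Background on UC Formulations}\label{sec:background}
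In this section, we fix the description of a unit and say what counts as a formulation.

\subsection{Schedules and levels of detail}
A \emph{run} of $u\in\{0,1\}^T$ is a maximal interval on which $u$ is constant. We call $u$ a \emph{schedule} if every run other than the first and the last has length at least $\mut$ when the unit is up, and at least $\mdt$ when it is down. Thus any $n$ consecutive periods of a schedule form an element of $\Sch_n$. The schedules correspond to the integer solutions of the following constraints for $N=1$~\cite{rajan}.

\begin{model}{B}{Basic commitment constraints for $N$ units}
\begin{subequations}\label{eq:basic}
\begin{align}
&u_t-u_{t-1}=v_t-w_t,\quad v_t,w_t\ge0 &&\forall t\ge2\\
&\textstyle\sum_{i=\max\{2,t-\mut+1\}}^{t}v_i\le u_t &&\forall t\\
&\textstyle\sum_{i=\max\{2,t-\mdt+1\}}^{t}w_i\le N-u_t &&\forall t
\end{align}
\end{subequations}
\end{model}

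A \emph{basic unit} is subject only to these constraints and to the generation limits
\begin{equation}\label{eq:limits}
\Plow u_t\le p_t\le\Pup u_t\qquad\forall t.
\end{equation}
This covers Models I and II of~\cite{elgersma}, where $L=1$, and Model II-E. The other levels of detail add ramping limits within each up run, start-up and shut-down capabilities at its ends, and trajectories that are linear functions of $v$ and $w$. As in~\cite{elgersma}, the capabilities are at least $\Plow$. Hence $p=\Plow u$ is feasible for every schedule at every level.

Schedules are walks in a finite graph whose states record the status and the number of periods for which it must still be kept. This graph is strongly connected and has a loop. By the Perron--Frobenius theorem,
\begin{equation}\label{eq:count}
M_T=c\lambda^T(1+O(\theta^T))
\end{equation}
for some $\theta<1$ and some algebraic $c>0$. An up run followed by a down run has the generating function $x^{\mut+\mdt}/(1-x)^2$, so $\lambda>1$ is the root of
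\begin{equation}\label{eq:lambda}
\lambda^{\mut+\mdt-2}(\lambda-1)^2=1.
\end{equation}
For $\mut=\mdt=2,4,8,24$, this gives $\log\lambda\approx0.694$, $0.465$, $0.301$, $0.142$.

\subsection{Formulations and their error}
A \emph{formulation} of a set $X$ with $k$ integer variables is a convex set $Q$ of points $(x,y,z)$ whose \emph{feasible set}
\[
F=\{x:(x,y,z)\in Q\text{ for some }y\text{ and some }z\in\Z^k\}
\]
contains $X$. Original variables that are declared integer are copied into $z$. The formulation is \emph{exact} if $F=X$. It is \emph{ideal} if $Q$ is a polytope all of whose vertices have $x\in X$ and $z\in\{0,1\}^k$. The linear programming (LP) relaxation of an ideal formulation projects onto $\conv X$, so it is as tight as possible. The \emph{size} of a linear formulation is its number of nonzero coefficients.

For $X=\Sch_T$ or $X=\Sch_T^N$, the \emph{error} of a formulation is
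\[
\sup_{u\in F}\ \min_{s\in X}\|u-s\|_1 .
\]
This is the number of unit-periods of commitment that may have to be changed before an accepted solution can be carried out. We write $k_T(\Delta)$ for the least number of integer variables in a formulation of $\Sch_T$ with error at most $\Delta$. A formulation of a unit at any level of detail is also a formulation of $\Sch_T$, with $v,w,p$ as auxiliary variables.

For every $x\in X$ we can fix a \emph{lift} $(x,y(x),z(x))\in Q$ with $z(x)\in\Z^k$. Our lower bounds use only one property of $Q$: if a convex combination of lifts has an integer $z$-part, then its $x$-part lies in $F$.

\section{Formulations with Few Integer Variables}\label{sec:results}
We treat exact formulations of one unit, approximate formulations of one unit, and clusters, in that order. Investment variables are added at the end.

\subsection{Exact formulations}
We begin with an arbitrary acyclic network. The idea is to divide the paths that reach a node into groups whose sizes are powers of two, and to create one bit of $z$ whenever two groups are joined. Such decompositions were used by Elias~\cite{elias} and by Knuth and Yao~\cite{knuthyao} to convert between random sources. They are useful here because a path only has to remember its group, and there are few groups.

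\begin{theorem}\label{thm:network}
Consider an acyclic network with $m$ arcs, each on some source--sink path. Suppose that there are $M$ such paths, each with at most $\ell$ arcs. For every integer $r\ge1$, the set of incidence vectors of these paths has an exact ideal formulation of size $O(rm)$, with coefficients $0,\pm1$ and at most
\[
\lceil\log M+3\ell\,2^{-r}\rceil
\]
binary variables. If $r>\log M$, it has exactly $\lceil\log M\rceil$.
\end{theorem}

\begin{proof}
We build a second network. Its nodes are called \emph{tokens}. Each token has a \emph{rank} $j\ge0$ and \emph{weight} $2^j$. To \emph{merge} two tokens of ranks $j\le j'$, we replace them by a new token of rank $j'+1$ and draw an arc from each of them to it. Exactly one of these two arcs receives the \emph{mark} $j'+1$.

To \emph{collapse} tokens of distinct ranks $j_1<\dots<j_i$, where $i\ge2$, we merge the first two, merge the result with the third, and so on. The final rank is $j_i+1$. The old total weight lies strictly between $2^{j_i}$ and $2^{j_i+1}$. Hence the final rank is its logarithm rounded up, and the weight increases by less than $2^{j_i}$.

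The source holds one token of rank 0. We process the other nodes $b$ in topological order:
\begin{enumerate}
\item For every arc $a$ entering $b$ and every token held by its tail, create a token of the same rank at $b$. Join the old token to the new one by a \emph{copy} of $a$.
\item While two tokens at $b$ have equal rank, merge them. This preserves the total weight.
\item If $b$ is not the sink and more than $r$ tokens remain, collapse all but the $r-1$ of highest rank. If $b$ is the sink and more than one token remains, collapse them all.
\end{enumerate}
Node $b$ then holds the remaining tokens, of which there are at most $r$. Let $k$ be the rank of the token held by the sink. There are at most $rm$ copies. Each merge reduces the number of tokens, so there are also at most $rm$ merges.

From a token created at $b$, there is exactly one way to continue to a token held by $b$. From there, exactly one copy of each arc leaving $b$ is available. The source--sink paths of the two networks are therefore in bijection.

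The \emph{code} of a path is the incidence vector of its marks. We claim that the paths from the source to a token of rank $j$ use only the marks $1,\dots,j$, each at most once, and have distinct codes. Copying preserves this property. Merging preserves it as well, because the mark $j'+1$ is new for both groups of paths and distinguishes them. Thus the source--sink paths have distinct codes in $\{0,1\}^k$.

Now consider Model E below. Its vertices are the paths with their codes, because flow polytopes are integer. So it is ideal, and its size is $O(rm)$. Suppose that $z$ is integer, and decompose $g$ into paths. Then $z$ is a vertex of the unit cube and a convex combination of the codes of these paths. All these codes equal $z$, so there is only one path. Hence the formulation is exact.

It remains to bound $k$. At a node other than the sink, the largest collapsed token has rank at least $r-1$ below the highest rank. Step 3 therefore multiplies the total weight by at most $1+2^{1-r}$. Without these increases, the weight at each node would be the number of paths reaching it. By induction, the weight at the sink before step 3 is at most $M(1+2^{1-r})^\ell$. The bound follows from $\log(1+2^{1-r})\le3\cdot2^{-r}$. If $r>\log M$, then no path count has more than $r$ binary digits. In that case nothing is collapsed before the sink, and $k=\lceil\log M\rceil$.
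\end{proof}

\begin{model}{E}{Exact encoding of the paths of a network}
\begin{subequations}
\begin{align}
&g\ge0\text{ is a unit flow in the token network}\\
&f_a=\textstyle\sum_{e\text{ copy of }a}g_e\qquad\text{for all arcs }a\\
&z_j=\textstyle\sum_{e\text{ marked }j}g_e\in\{0,1\}\qquad j=1,\dots,k
\end{align}
\end{subequations}
\end{model}

To apply the theorem to UC with a small $r$, we need to know that $M_T$ is not extremely close to a power of two. We use the following consequence of Baker's theory~\cite{baker}. For fixed positive algebraic numbers $\alpha_1,\alpha_2,\alpha_3$, there is a constant $C$ such that, for $B\ge2$ and integers $|b_i|\le B$, the sum $\sum_ib_i\ln\alpha_i$ is either zero or at least $B^{-C}$ in absolute value.

\begin{theorem}\label{thm:exact}
Consider one unit at any level of detail. Every exact formulation has at least $\lceil\log M_T\rceil=T\log\lambda+O(1)$ integer variables. Conversely, an exact model with binary $u,v,w$ remains exact, and its LP relaxation is not weakened, if these variables are made continuous and one of the following is added:
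\begin{enumerate}
\item $\lceil\log M_T\rceil$ binary variables and constraints of size $O(T\log T)$, where the constant depends on $\mut$ and $\mdt$;
\item at most $\lceil\log M_T+\varepsilon T\rceil$ binary variables and constraints of size $O(T\log(1/\varepsilon))$, for any $0<\varepsilon\le1/2$, where the constant is absolute.
\end{enumerate}
For a basic unit, the resulting formulations are ideal. At every level of detail, there is an exact ideal formulation of size $O(T^3)$ with $\lceil\log M_T\rceil$ binary variables.
\end{theorem}

\begin{proof}
The lower bound is the midpoint argument of~\cite{lubin}. If $2^k<M_T$, then two schedules have lifts whose $z$-parts agree modulo 2, and their fractional midpoint is feasible.

For the upper bounds, take nodes $(t,b)$ with $b\in\{0,1\}$. Join the source to both nodes $(1,b)$, and both nodes $(T,b)$ to the sink. For $t<T$, add the arcs $(t,b)\to(t+1,b)$ and
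\begin{align*}
(t,0)&\to(\min\{t+\mut,T\},1),\\
(t,1)&\to(\min\{t+\mdt,T\},0).
\end{align*}
Let the flows on the last two arcs be $v_{t+1}$ and $w_{t+1}$. Let $u_1$ be the flow from the source to $(1,1)$, and let $u_t=u_{t-1}+v_t-w_t$. The paths are in bijection with the schedules, with $m=4T$ and $\ell=T+1$. Adding Model E thus enforces the integrality of $u,v,w$ and excludes no schedule. Taking $r=\lceil\log(6/\varepsilon)\rceil$ gives 2).

If $L=1$, then $z=u$ gives 1). Let $L>1$ and $k=\lceil\log M_T\rceil$. By~\eqref{eq:lambda}, $\lambda$ is a root of a monic integer polynomial with constant term $-1$. It is therefore an algebraic unit, and no nonzero power of it is a power of two. Consequently,
\[
k\ln2-T\ln\lambda-\ln c
\]
vanishes for at most one $T$. Baker's bound and~\eqref{eq:count} give $k-\log M_T\ge T^{-C'}$ for a constant $C'$ and all large $T$. Some $r=O(\log T)$ then satisfies $\log M_T+3\ell2^{-r}\le k$. For the finitely many other $T$, take $r=T+1$. This proves 1).

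For a basic unit, write $p_t=\pi_tu_t$ with $\Plow\le\pi_t\le\Pup$, and decompose $g$ into paths. Let each path produce $\pi_t$ whenever it is up. This expresses any point of the LP relaxation as a convex combination of feasible integer points, so the formulation is ideal.

For the last statement, we use the known network with one arc for each admissible run~\cite{ramping,guan}. It has $O(T^2)$ arcs and $M_T$ paths. The feasible outputs during an up run $a$ form a nonempty polytope $Y_a$ with a description of size $O(T)$. Impose $y_a\in f_aY_a$ by scaling its right-hand sides, set $p=\sum_ay_a$, and add Model E with $r=T+1$. The size is $O(T^3)$. The same decomposition, with output $y_a/f_a$ on arc $a$, shows that this formulation is ideal.
\end{proof}

\subsection{Approximate formulations of a single unit}
With fewer than $\log M_T$ integer variables, some error is unavoidable. To quantify it, we use the entropy $H$ and the mutual information $I$~\cite{cover}. For $S\subseteq\{0,1\}^T$ and a probability distribution $\mu$ on $S$, the \emph{rate-distortion function} is
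\[
R(\mu,\Delta)=\min\{I(U;\hat U):U\sim\mu,\ \E\|U-\hat U\|_1\le\Delta\},
\]
where $\hat U$ takes values in $S$. It is convex and nonincreasing in $\Delta$, and $R(\mu,0)=H(\mu)$.

\subsubsection{Lower bound}
The next theorem says that an integer variable carries at most one bit, whatever its range. Its proof iterates the midpoint argument on conditionally independent copies, a device familiar from entropy methods in additive combinatorics~\cite{tao}.

\begin{theorem}\label{thm:info}
If a formulation of $S\subseteq\{0,1\}^T$ has $k$ integer variables and every point of its feasible set is within $\ell_1$ distance $\Delta$ of $S$, then $k\ge R(\mu,\Delta)$ for every distribution $\mu$ on $S$.
\end{theorem}

\begin{proof}
For each power of two $m$, we construct a random tuple $W=(U_1,\dots,U_m)$ such that every $U_i$ has distribution $\mu$, the mean $\bar z(W)=\frac1m\sum_iz(U_i)$ is always integer, and
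\begin{equation}\label{eq:entropy}
H(W)\ge mH(\mu)-(m-1)k.
\end{equation}
For $m=1$, take $U_1\sim\mu$. Given $W$, let $\pi=\bar z(W)\bmod2$, so that $H(\pi)\le k$. Draw $\pi$, and then draw two independent copies $W,W'$ from the conditional distribution given $\pi$. Each has the original distribution, and $(\bar z(W)+\bar z(W'))/2$ is integer. Moreover,
\[
H(W,W')=H(\pi)+2H(W\mid\pi)\ge2H(W)-k.
\]
This proves~\eqref{eq:entropy} for $2m$.

The mean $\bar U=\frac1m\sum_iU_i$ lies in $F$. Choose $\hat U\in S$, as a function of $W$, with $\|\bar U-\hat U\|_1\le\Delta$. Let $J$ be an independent uniform index in $\{1,\dots,m\}$. Then $U_J\sim\mu$. The $\ell_1$ distance to a 0/1 vector is affine on the unit cube, so
\[
\E\|U_J-\hat U\|_1=\E\|\bar U-\hat U\|_1\le\Delta.
\]
Since $H(\hat U)\le T$, inequality~\eqref{eq:entropy} gives
\begin{align*}
H(U_J\mid\hat U)&\ge\frac1m\sum_iH(U_i\mid\hat U)\ge\frac1mH(W\mid\hat U)\\
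&\ge H(\mu)-k-T/m.
\end{align*}
Thus $R(\mu,\Delta)\le I(U_J;\hat U)\le k+T/m$. Let $m\to\infty$.
\end{proof}

\subsubsection{Matching formulations}
We first show that schedules can be joined with few changes.

\begin{lemma}\label{lem:join}
A concatenation of $m$ schedules can be turned into a schedule by changing at most $2L(m-1)$ periods.
\end{lemma}
\begin{proof}
Treat the junctions from left to right. Extend the status before a junction over the first $L$ periods of the next piece, or over the whole piece if it is shorter. If fewer than $L$ periods of the opposite status follow immediately, overwrite those as well. Any later run within the piece is one of its original runs and is not its first.
\end{proof}

Let $\mathcal C\subseteq\Sch_n$ be a \emph{cover of radius} $\Delta$, meaning that every element of $\Sch_n$ is within distance $\Delta$ of some \emph{center} in $\mathcal C$. Give the centers distinct binary codes of length $\lceil\log|\mathcal C|\rceil$, and give every $s\in\Sch_n$ the code $\kappa(s)$ of a nearest center.

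Divide the horizon into $m=\lfloor T/n\rfloor$ blocks of length $n$ and a shorter remainder. The \emph{block network} has one node for each state of the unit at each block boundary. It has one arc $e$ for each commitment pattern $s_e$ that can follow that state in the next block or in the remainder. Its paths are the schedules, and $u,v,w$ are linear functions of the flow.

\begin{model}{A}{Approximate encoding by a cover}
\begin{subequations}
\begin{align}
&g\ge0\text{ is a unit flow in the block network}\\
&z^i=\textstyle\sum_{e\text{ in block }i}\kappa(s_e)g_e\text{ is binary},\quad i\le m
\end{align}
\end{subequations}
\end{model}

Model A is ideal, and it has size $O(T)$ for fixed $n$ and $L$. If $z$ is binary, then all arcs with positive flow in a block have the same center. Their average is within $\Delta$ of that center, because balls are convex. By Lemma~\ref{lem:join}, and by keeping the last status throughout the remainder, the error is at most
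\begin{equation}\label{eq:blockerror}
m\Delta+2L(m-1)+(T-mn).
\end{equation}
The output constraints of any level of detail can be added.

Write $R_T(\Delta)=\max_\mu R(\mu,\Delta)$ for $S=\Sch_T$, and let $C_T(\Delta)$ be the least size of a cover of $\Sch_T$ of radius $\Delta$. We use the type covering lemma~\cite[Lemma 9.1]{ck}, summed over the polynomially many types. It states that, for fixed $n$ and $\Delta$ and for $m\to\infty$, the $m$-fold Cartesian product of $\Sch_n$ is covered by $2^{m(R_n(\Delta)+o(1))}$ balls of radius $m\Delta$ with centers in that product.

\begin{theorem}\label{thm:rate}
Fix $\mut$, $\mdt$ and $\delta\ge0$. The following limits for $T\to\infty$ exist and are equal:
\[
\rho(\delta):=\lim\frac{k_T(\delta T)}T=\lim\frac{R_T(\delta T)}T=\lim\frac{\log C_T(\delta T)}T .
\]
For every $\varepsilon>0$ and all large $T$, there is an ideal formulation of $\Sch_T$ with error at most $\delta T$, at most $(\rho(\delta)+\varepsilon)T$ binary variables, and size $O(T)$. The constant depends on $L$, $\delta$ and $\varepsilon$.
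\end{theorem}

\begin{proof}
Theorem~\ref{thm:info} and Model A with $n=T$ give
\begin{equation}\label{eq:sandwich}
R_T(\Delta)\le k_T(\Delta)\le\lceil\log C_T(\Delta)\rceil.
\end{equation}
For $\delta=0$ we have $R_T(0)=\log C_T(0)=\log M_T$, and Theorem~\ref{thm:exact} provides the formulation.

Let $\rho^-(\delta)$ and $\rho^+(\delta)$ be the lower and upper limits of $R_T(\delta T)/T$, and let $\gamma(\delta)$ be the upper limit of $\log C_T(\delta T)/T$. Let $\delta'>\delta$, and take any $n$ with $\delta+2L/n<\delta'$. Apply the type covering lemma with $\Delta=\delta n$ and $m=\lfloor T/n\rfloor$. Turn the centers into schedules by Lemma~\ref{lem:join}, and extend them over the remainder. For large $T$, this gives a cover of $\Sch_T$ of radius $\delta'T$. Hence $\gamma(\delta')\le R_n(\delta n)/n$ for all large $n$. Together with~\eqref{eq:sandwich}, this yields
\[
\rho^+(\delta')\le\gamma(\delta')\le\rho^-(\delta)\le\rho^+(\delta)\qquad\text{for }\delta'>\delta.
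\]
The function $\rho^+$ is finite and convex, so it is continuous on $(0,\infty)$. Letting $\delta'$ decrease to $\delta$ gives $\rho^-=\rho^+$ there. Letting $\delta$ increase to $\delta'$ gives $\gamma=\rho^+$. By~\eqref{eq:sandwich}, the three limits exist and agree.

Finally, let $\delta>0$. Choose $\delta_0<\delta$ with $\rho(\delta_0)\le\rho(\delta)+\varepsilon/2$. Then choose $n$ with $\delta_0+2L/n<\delta$ and $\lceil\log C_n(\delta_0n)\rceil\le(\rho(\delta)+\varepsilon)n$. By~\eqref{eq:blockerror}, Model A with such a cover has the required properties.
\end{proof}

For $L=1$, we have $\Sch_T=\{0,1\}^T$, and $\rho$ is the classical function $1-H_2(\delta)$ on $[0,1/2]$, where $H_2$ is the binary entropy~\cite{cover}. Relaxing half of the commitment variables gives an error of $0.25$ per period. The best formulations with the same number of binary variables approach an error of about $0.11$. For general units, the Appendix proves the following estimate.

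\begin{proposition}\label{prop:law}
For all $\mut$, $\mdt$ and $0\le\delta\le1/2$,
\[
\rho(\delta)=\Theta\!\left(\frac{(1-2\delta)^2\log(2+\min\{L,1/\delta\})}{L}\right),
\]
with absolute constants.
\end{proposition}

The LP relaxation has error $1/2$ per period. Thus the first binary variables reduce the error in proportion to the square root of their number per period. Also, refining the time step multiplies $T$ and $L$ by the same factor. For a fixed $0<\delta<1/2$ and a long horizon, this changes the required number of integer variables by at most a bounded factor.

\subsubsection{Error in cost}
The commitment error has a direct operational meaning. Let a unit without trajectories follow a demand at cost $\|p-D\|_1$. Let $\Gamma$ be the largest amount, over all $D$, by which a formulation underestimates the optimal cost.

\begin{corollary}
Every such formulation has at least $k_T(\Gamma/\Plow)$ integer variables. For a basic unit, any formulation that has error $\Delta$ and includes~\eqref{eq:limits} and $0\le u\le1$ has $\Gamma\le\Pup\Delta$.
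\end{corollary}
\begin{proof}
Restrict $Q$ to the convex hull of lifts of the schedules with $p=\Plow u$. If $u$ is feasible in this restriction, then the demand $D=\Plow u$ has model cost zero. Its true cost is at least $\Plow\min_s\|u-s\|_1$. So the restriction has error at most $\Gamma/\Plow$. Conversely, take $(u,p)$ satisfying~\eqref{eq:limits} and a nearest schedule $s$. Replace $p_t$ by $0$ if $s_t=0$, and by $\max\{p_t,\Plow\}$ otherwise. This changes $p_t$ by at most $\Pup|u_t-s_t|$.
\end{proof}

\subsection{Clustered units}
In a cluster, $u_t$ counts how many of $N$ identical units are up, and the set to be modeled is $\Sch_T^N$. The simplest way to save integer variables is the following.

\begin{model}{C}{Partially relaxed cluster}
\[
\eqref{eq:basic},\qquad u_t\in\Z\ \text{ for }k\text{ chosen periods }t
\]
\end{model}

For a single unit, we have just seen that this can be far from optimal. For large clusters, it cannot be substantially improved.

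\begin{theorem}\label{thm:cluster}
Let $0\le k\le T$. Model C has error at most $(T-k)/2$. If $N/L$ exceeds an absolute constant, then every formulation of $\Sch_T^N$ with $k$ integer variables has error at least
\[
\frac{T-k}2-\varepsilon T,\qquad\varepsilon=O\!\left(\frac{\log\log(N/L)}{\log(N/L)}\right),
\]
where the implied constant is absolute.
\end{theorem}

The lower bound rests on the next lemma. It shows that the fractional parts of almost $T-k$ coordinates can be steered to any chosen value. Its proof combines a counting argument of the Sauer--Shelah type~\cite{sauer} with a coordinate-by-coordinate coupling as in~\cite{marton}. We write $\langle\xi\rangle$ for the distance from a real number $\xi$ to $\Z$.

\begin{lemma}\label{lem:steer}
Let $q$ be a sufficiently large prime, and let $B\subseteq\Z^T$ be a box with $q$ consecutive values in each coordinate. Suppose that $B$ is contained in the feasible set $F$ of a formulation with $k$ integer variables. For every real $\alpha$, some $x\in F\cap\conv B$ satisfies $\langle x_t-\alpha\rangle\le1/\log q$ for at least
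\[
T-k-O(T\log\log q/\log q)
\]
coordinates $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: feasible combinations.}
There is a set $A\subseteq B$ with $|A|\ge q^{T-k}$ on which the $z$-parts of the lifts agree modulo $q$. For $a,b,c\in A$ and an integer $0\le j<q/2$, consider
\begin{equation}\label{eq:three}
x=c+\frac jq(a+b-2c).
\end{equation}
This is a convex combination of $a,b,c$, and the same combination of their $z$-parts is integer. Hence $x\in F\cap\conv B$.

\emph{Step 2: a regular subset of $A$.}
Put $s=\lceil\log^4q\rceil$. For a set $J$ of coordinates, a \emph{$J$-tree} is a nonempty set of vectors with the following property. Each of its prefixes of length $t-1$ has exactly $s$ possible next entries if $t\in J$, and exactly one otherwise. Let $\mathcal J(A)$ be the family of sets $J$ for which $A$ contains a $J$-tree. We claim that every $A\subseteq B$ satisfies
\begin{equation}\label{eq:tree}
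|A|\le\sum_{J\in\mathcal J(A)}q^{|J|}s^{T-|J|}.
\end{equation}
This is clear for $T=0$. For the induction step, let $A_e$ be the set of tails of the vectors in $A$ with first entry $e$, and sum~\eqref{eq:tree} over the sets $A_e$. Consider $J\subseteq\{2,\dots,T\}$. If it belongs to $\mathcal J(A_e)$ for at least $s$ values of $e$, then it is counted at most $q$ times and $J\cup\{1\}\in\mathcal J(A)$. If it does so for between $1$ and $s-1$ values, then it is counted at most $s$ times and $J\in\mathcal J(A)$. This proves~\eqref{eq:tree}.

Let $J$ be a largest member of $\mathcal J(A)$. Then $q^{T-k}\le(2s)^Tq^{|J|}$, so
\begin{equation}\label{eq:many}
|J|\ge T-k-T\log(2s)/\log q.
\end{equation}
Fix a $J$-tree in $A$. Draw a vector $a$ from it by choosing each next entry uniformly. For $t\in J$, let $E_t(a)$ be the set of $s$ entries available after $a_1,\dots,a_{t-1}$.

\emph{Step 3: a good multiplier.}
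For a set $E$ of $s$ distinct residues modulo $q$, let $\omega(j,E)$ be the minimum of $\E\langle(je-V)/q\rangle$ over all couplings of a uniform $e\in E$ and a uniform residue $V$. This quantity is unchanged if $j$ is replaced by $-j$, or if $je$ is replaced by $je+\beta$ for a fixed residue $\beta$.

Choose the residues $j$ and $\beta$ independently and uniformly. Since $q$ is prime, the numbers $(je+\beta)\bmod q$, for $e\in E$, are uniform and pairwise independent. Let $G(i)$ be the fraction of them that are at most $i$. It has mean $(i+1)/q$ and variance at most $1/(4s)$. The monotone coupling on $\{0,\dots,q-1\}$ gives
\[
\omega(j,E)\le\frac1q\sum_{i=0}^{q-1}\Bigl|G(i)-\frac{i+1}q\Bigr|.
\]
The average of $\omega(j,E)$ over $j$ is therefore at most $1/(2\sqrt s)$. By the symmetry in $j$, we can fix $0\le j<q/2$ with
\begin{equation}\label{eq:goodj}
\sum_{t\in J}\E\,\omega(j,E_t(a))\le\frac{T}{2\sqrt s}.
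\end{equation}

\emph{Step 4: coupling.}
Fix $c\in A$ and an integer $\nu$ with $|\nu/q-\alpha|\le1/q$. We draw two vectors $a,b$ from the tree together, one coordinate at a time. At $t\in J$, take a fresh uniform residue $V$, and put $V'=2jc_t+\nu-V$, which is also uniform. Draw $a_t\in E_t(a)$ by an optimal coupling with $V$, and $b_t\in E_t(b)$ by an optimal coupling with $V'$. Given all earlier coordinates, each of $a_t$ and $b_t$ is uniform on its set. So both $a$ and $b$ have the distribution used in~\eqref{eq:goodj}.

For the point~\eqref{eq:three} and $t\in J$, we have
\[
x_t-\frac\nu q\equiv\frac{ja_t-V}q+\frac{jb_t-V'}q\pmod 1.
\]
By~\eqref{eq:goodj}, some outcome satisfies
\[
\sum_{t\in J}\langle x_t-\alpha\rangle\le\frac T{\sqrt s}+\frac Tq\le\frac{2T}{\log^2q}.
\]
At most $2T/\log q$ terms of this sum exceed $1/\log q$. Together with~\eqref{eq:many}, this proves the lemma.
\end{proof}

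\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The upper bound follows by threshold rounding, which also recovers the known disaggregation of integer solutions~\cite{identical}. Take a solution of~\eqref{eq:basic}. Put $V_t=u_1+\sum_{i=2}^tv_i$ and $W_t=\sum_{i=2}^tw_i$, and read indices below 1 as 1. Both sequences are nondecreasing, and
\[
u_t=V_t-W_t,\quad W_t\le V_{t-\mut},\quad V_t\le N+W_{t-\mdt}.
\]
Draw $\xi$ uniformly from $[0,1)$. Let unit $i\in\{1,\dots,N\}$ be up in period $t$ if the interval $(W_t,V_t]$ contains a point of $\xi+i+N\Z$. It contains at most one, since $u_t\le N$.

A point that enters the interval in period $t$ exceeds $V_{t-1}$, so it cannot leave before period $t+\mut$. A point that leaves in period $t$ exceeds $W_{t-1}$, so the next point of the same unit cannot enter before period $t+\mdt$. We thus obtain $N$ schedules. Their sum in period $t$ is $\lfloor u_t\rfloor$ or $\lceil u_t\rceil$, with mean $u_t$. If $u_t$ has fractional part $\phi$, the expected deviation is $2\phi(1-\phi)\le1/2$, and it is zero for integer $u_t$. This proves the upper bound. It also shows that every solution of~\eqref{eq:basic} with integer $u$ has $u\in\Sch_T^N$.

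For the lower bound, let $q$ be the largest prime with $(2L+1)q\le N$. By Bertrand's postulate, $q=\Theta(N/L)$. Let
\begin{equation}\label{eq:box}
B=\{Lq,\dots,(L+1)q-1\}^T.
\end{equation}
For $u\in B$, let $v_t$ and $w_t$ be the positive and negative parts of $u_t-u_{t-1}$. The sums in~\eqref{eq:basic} are then at most $Lq\le\min\{u_t,N-u_t\}$. Hence $B\subseteq\Sch_T^N$. Apply Lemma~\ref{lem:steer} with $\alpha=1/2$. Each coordinate that it provides contributes at least $1/2-1/\log q$ to the distance from $x$ to $\Z^T\supseteq\Sch_T^N$.
\end{proof}

Choosing a different $\alpha$ gives a statement about the UC objective itself. Consider a cluster of basic units with total output $p$, and the problem
\begin{equation}\label{eq:uc}
\min\sum_t(C^{\mathrm p}p_t+C^{\mathrm{nl}}u_t)\quad\text{s.t.}\quad p_t=D_t\quad\forall t.
\end{equation}

\begin{corollary}\label{cor:cost}
Let $0\le k\le T$, $C^{\mathrm{nl}}\ge0$ and $\Plow<\Pup$, and let $N/L$ be sufficiently large in terms of $\Plow/\Pup$. Consider the demands $D\in\Pup\conv B$, with $B$ as in~\eqref{eq:box}. Model C with~\eqref{eq:limits} underestimates the optimum of~\eqref{eq:uc} by at most $C^{\mathrm{nl}}(T-k)$ for all of them. Every formulation of the cluster with $k$ integer variables underestimates it by at least $C^{\mathrm{nl}}(T-k-\varepsilon T)$ for one of them, with $\varepsilon$ of the same order as in Theorem~\ref{thm:cluster}.
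\end{corollary}
\begin{proof}
Let $D=\Pup x$ with $x\in\conv B$. Every true solution has $u_t\ge\lceil x_t\rceil$. Equality is feasible, because $\lceil x\rceil\in B$ and $\Plow(x_t+1)\le\Pup x_t$ for large $q$. Model C enforces $u_t\ge x_t$ in all periods and $u_t\ge\lceil x_t\rceil$ in $k$ of them. This gives the first claim.

For the second, restrict $Q$ to the convex hull of lifts of the points $(u,p)=(u,\Pup u)$ with $u\in B$. Apply Lemma~\ref{lem:steer} with $\alpha=2/\log q$. The formulation then accepts $u=x$ for the demand $\Pup x$, and $\lceil x_t\rceil-x_t\ge1-3/\log q$ in each coordinate provided by the lemma.
\end{proof}

\subsection{Overview of the results}
Table~\ref{tab:overview} collects the optimal numbers of integer variables per period and the formulations that attain or approach them.

\begin{table}[h]
\centering
\caption{Integer variables per period for error $\delta T$, $0\le\delta\le1/2$, as $T\to\infty$}
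\label{tab:overview}
\begin{tabular}{llll}
\hline
Setting & Number & Model & Theorem\\
\hline
One unit, exact & $\log\lambda$ & E & \ref{thm:exact}\\
One unit & $\rho(\delta)$ & A (E if $\delta=0$) & \ref{thm:rate}\\
One unit, $L=1$ & $1-H_2(\delta)$ & A & \ref{thm:rate}\\
Cluster, $N/L\to\infty$ & $1-2\delta$ & C & \ref{thm:cluster}\\
\hline
\end{tabular}
\end{table}

\subsection{Extension to investment problems}
Suppose that a single unit has a binary investment variable with $u_t\le u^{\mathrm{inv}}$. Add a new source to the first network in the proof of Theorem~\ref{thm:exact}. Join it to the old source by an arc with flow $u^{\mathrm{inv}}$, and to the sink by an arc that represents not building. There are now $M_T+1$ paths, one for each feasible 0/1 vector $(u,u^{\mathrm{inv}})$. Theorem~\ref{thm:network} gives an exact ideal formulation of these vectors of size $O(T^2)$ with $\lceil\log(M_T+1)\rceil$ binary variables, which is optimal by the midpoint argument. With at most one more binary variable, the size is $O(T\log T)$.

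\section{Conclusion}\label{sec:conclusion}
A single unit whose minimum up or down time exceeds one period needs asymptotically fewer than one binary variable per period. The exact minimum is compatible with an unweakened LP relaxation and nearly linear additional size. Below that minimum, the best worst-case accuracy is given asymptotically by a rate-distortion function, and general integer variables offer no asymptotic advantage over binary ones. For large clusters, the trade-off becomes a straight line, and partial relaxation attains it.

These results concern the number of integer variables and the worst-case error. They do not predict solution times, and we have not tested the formulations numerically. The constant in the size of Model A grows exponentially with the block length, and the bound for clusters converges slowly in $N/L$. The trade-off for clusters of moderate size remains open. It is also open whether the factor $\log T$ in Theorem~\ref{thm:exact} is necessary.

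\appendix[Proof of Proposition~\ref{prop:law}]
Put $\eta=1-2\delta$ and $\sigma=\min\{L,1/\delta\}$. By Theorem~\ref{thm:rate}, we may bound $\rho$ from below through distributions and from above through covers. The two constant schedules form a cover of radius $T/2$, so $\rho(1/2)=0$. We assume $\eta>0$.

\emph{First lower bound.}
Let $T=nL$, and let $U$ be constant on blocks of length $L$, with independent uniform values. Given $\hat U$ with expected distance at most $\delta T$, estimate these values by reading $\hat U$ at an independent uniform offset within the blocks. The expected number of wrong estimates is at most $\delta n$. The binary rate-distortion bound~\cite{cover} gives $I(U;\hat U)\ge n(1-H_2(\delta))$. Since $\eta^2/2\le1-H_2(\delta)\le\eta^2$, we obtain $\rho(\delta)\ge\eta^2/(2L)$.

\emph{Second lower bound.}
Let $T=3nL$. In the $i$th block of length $3L$, let the unit be up for the first $L+X_i$ periods and down afterwards, where the $X_i$ are independent and uniform on $\{0,\dots,L\}$. Let $\hat X_i$ be the value whose pattern is nearest to $\hat U$ in that block. By the triangle inequality, the average of $\E|X_i-\hat X_i|$ is at most $6L\delta$. An integer random variable $Y$ satisfies $H(Y)\le\log(2e(1+\E|Y|))$, by comparison of $|Y|$ with a geometric distribution. By concavity,
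\[
I(U;\hat U)\ge n\log\frac{L+1}{2e(1+6L\delta)}\ge n\log\frac\sigma{14e}.
\]
This proves the claimed lower bound if $\sigma\ge(14e)^2$. Otherwise, the first bound suffices.

\emph{First upper bound.}
Let $T=nL$. A block of $L$ periods contains at most two switches. Divide each block into at most $2\sigma+1$ cells of length at most $\lfloor\delta L/2\rfloor+1$. Classify the schedules by $u_1$ and by the number of switches in each cell. There are at most $2(2\sigma+2)^{2n}$ classes. Within a class, corresponding switches are at most $\delta L/2$ periods apart, so any two schedules are within distance $\delta T$. Choosing one center per class gives
\[
\rho(\delta)\le\frac2L\log(2\sigma+2).
\]
This suffices for $\eta>1/26$.

\emph{Second upper bound.}
Let $0<\eta\le1/26$, and assume by symmetry that $\mdt=L$. Write a schedule with entries $\pm1$, and consider its means over all windows of $L$ consecutive periods. We claim that their absolute values sum to at least $T/24-O(L)$.

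If fewer than $T/4$ periods are down, then the means themselves sum to at least $T/2-O(L)$. Otherwise, consider a down run of length $d\ge L$. Apart from $O(L)$ windows lost at the ends of the horizon, there are
\[
d-L+1+2\lfloor L/4\rfloor\ge d/3
\]
windows with at least $3L/4$ periods in this run. Each has absolute mean at least $1/2$, and none is counted for two runs. Only the first and the last run can be shorter down runs. The claim follows.

For large $T$, one of the $L$ shifts of the partition into blocks of length $L$ therefore has $n=T/L-O(1)$ full blocks whose means $y_i$ satisfy $\sum_i|y_i|\ge n/25$. Draw a random center by choosing a uniform shift and independent uniform signs $s_i$ on its blocks, including the partial ones. This center is a schedule.

Put $\zeta=26\eta$, and regard a zero mean as positive. By the binomial estimate and $1-H_2((1-\zeta)/2)\le\zeta^2$, the following event has probability at least $2^{-\zeta^2n-o(n)}$: the center uses the shift found above, and $s_i$ agrees with the sign of $y_i$ in exactly $\lceil(1+\zeta)n/2\rceil$ full blocks. Given this event, $\sum_is_iy_i$ has mean at least $1.04\eta n$ and never exceeds $n$. It is therefore at least $1.02\eta n$ with probability at least $0.02\eta$. In that case, the distance from the schedule to the center is at most $(1-1.02\eta)T/2+O(L)\le\delta T$.

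By a union bound over at most $2^T$ schedules, $2^{\zeta^2T/L+o(T)}$ independent centers form a cover with positive probability. Hence $\rho(\delta)\le676\eta^2/L$, which completes the proof.\hfill$\square$

\end{document}
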